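# Finite length of accelerated gradient algorithms in finite-dimensional convex programming and the sharp momentum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Finite length of the iterates of an inertial method is usually deduced from a desingularizing function, with a momentum bounded away from 1. We prove that in $\mathbb R^n$ Nesterov's accelerated method and FISTA, with momentum $\frac{k-1}{k+\alpha-1}$, $\alpha>3$, and step $s\le 1/L$, have finite length on every convex composite problem that has a solution. No Kurdyka-Łojasiewicz or growth condition is needed. The length is at most $C(n,\alpha)$ times the initial distance to the solution set. Finite length persists under errors with $\sum k\|e_k\|<\infty$, and it comes with the rate $\sum\sqrt{f(x_k)-\min f}<\infty$.

The threshold is exact. For $1<\alpha\le3$, and for Nesterov's original rule, we construct a coercive convex function of one variable, with Lipschitz derivative, whose iterates have infinite length. The positive results follow from an abstract scheme that also covers the Su-Boyd-Candès equation with $\alpha>3$. In Hilbert spaces, it gives finite length for $\alpha>3$ when the canonical conditioner satisfies a Dini condition.

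**Keywords:** Desingularizing function, Finite length, Convex minimization, Nesterov acceleration, Inexact methods, Complexity.

**Mathematics Subject Classification:** 90C25, 65K05, 90C60, 37N40

## 1 Introduction

The Kurdyka-Łojasiewicz (KL) inequality is the standard tool for proving that an optimization algorithm has finite length, that is, $\sum_k\|x_{k+1}-x_k\|<\infty$. For a differentiable function $f$, it asks for a concave desingularizing function $\mu$ such that

$$\mu'(f(x)-\min f)\,\|\nabla f(x)\|\ge1$$

outside the solution set $S$ and near it. A convex function need not have one, even in the plane [11].

Balhag and Jourani [8] propose to use for this purpose the canonical conditioner [22]

$$\mu_f(r)=\sup\{d(x,S):\ f(x)-\min f\le r\}.$$

In the line of [2, 21, 18], they study the length of an abstract inertial scheme under a concavity assumption on the conditioner. Their argument uses the identity $\mu_f'(f(x))\|\nabla f(x)\|=1$. This identity can fail at points that are not farthest from $S$ in their level set, as $f(a,b)=a^2+2b^2$ shows, and we do not rely on it.

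The schemes of [21, 18, 8] require the momentum to stay bounded away from 1, which excludes the accelerated methods themselves. Let $f=g+J$, where $g$ is convex with $L$-Lipschitz gradient and $J$ is proper, lower semicontinuous and convex. Given $0<s\le1/L$, errors $e_k$ and $x_0=x_1$, these methods read, for $k\ge1$,

$$y_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{sJ}\big(y_k-s\nabla g(y_k)+e_k\big),\qquad \gamma_k=\frac{t_k-1}{t_{k+1}}. \tag{1}$$

The original rule [20, 9] is $t_1=1$, $t_{k+1}^2-t_k^2=t_{k+1}$. Its usual variant [13, 25] is

$$t_k=\frac{k+\alpha-2}{\alpha-1},\qquad\text{so that}\qquad \gamma_k=\frac{k-1}{k+\alpha-1}. \tag{2}$$

Much is known about (1). For $\alpha>3$, the iterates converge weakly and $\sum k\|x_{k+1}-x_k\|^2<\infty$ [13]. Moreover $\|x_{k+1}-x_k\|=o(1/k)$ and $f(x_k)-\min f=o(1/k^2)$ [5]. Errors with $\sum k\|e_k\|<\infty$ are allowed [6, 4]. Convergence of the iterates at the critical value $\alpha=3$ was obtained recently in [17, 12].

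None of these estimates implies finite length. That property was proved in [7] under Hölderian growth, for $\alpha$ large enough. Without a growth condition, it is known in $\mathbb R^n$ for the gradient and proximal-gradient methods, because they generate self-contracted sequences [19, 14, 10, 16]. Accelerated iterates oscillate and are not self-contracted, and Böhm and Daniilidis [10] mention them as a possible further direction. On the negative side, Ryu [23] constructed a convex $\mathcal C^1$ function on $\mathbb R^2$ for which the continuous-time model with $\alpha=3$ has a trajectory of infinite length.

Our goal is to decide when (1) has finite length on every convex problem. For the rule (2) with $\alpha>3$, we prove that in $\mathbb R^n$, as soon as $S\ne\emptyset$,

$$\sum_{k\ge2}\Big(\|x_k-x_{k-1}\|+\sqrt{s\,(f(x_k)-\min f)}\Big)\le C(n,\alpha)\Big(d(x_1,S)+\sum_{k\ge1}k\|e_k\|\Big). \tag{3}$$

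More generally, we bound the length for every sequence of positive numbers satisfying the following monotone form of a condition of Attouch and Cabot [3]:

$$t_1=1,\qquad 0\le t_{k+1}^2-t_k^2\le\theta\,t_{k+1}\quad(k\ge1),\qquad\text{for some }\theta\in[0,1). \tag{4}$$

The rule (2) with $\alpha>3$ satisfies (4) with $\theta=2/(\alpha-1)$. Conversely, we show that the length can be infinite for $1<\alpha\le3$ and for the original rule, where $\theta=1$. Compared with [23], this counterexample concerns the algorithm itself, is one-dimensional and has a Lipschitz gradient. To the best of our knowledge, both (3) and the counterexample are new.

The paper is organized as follows. Section 2 fixes the notation. Section 3 proves a geometric length estimate that takes the place of the desingularizing function. In Section 4 we introduce the abstract scheme, verify it for (1) and for its continuous-time model, derive the convergence and complexity results, and construct the counterexample.

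## 2 Notation and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We assume that $S=\operatorname{Argmin}f$ is nonempty and normalize $\min f=0$. Thus $d(x,S)\le\mu_f(r)$ whenever $f(x)\le r$. We write $\operatorname{co}$ for the convex hull and $P_S$ for the projection onto $S$.

For nonnegative numbers, we will use the implication

$$X^2\le a^2+bX\ \Longrightarrow\ X\le a+b. \tag{5}$$

**Lemma 2.1** *Let $f=g+J$ and $s$ be as in (1), and let $x^+=\operatorname{prox}_{sJ}(y-s\nabla g(y)+e)$. Then, for all $z\in\mathcal H$,*

$$sf(x^+)+\tfrac12\|x^+-z\|^2\le sf(z)+\tfrac12\|y-z\|^2+\langle e,x^+-z\rangle .$$

For $e=0$ this is the classical forward-backward inequality [9, Lemma 2.3]; see [13] for Hilbert spaces. The general case follows by applying it to $g-\langle e/s,\cdot\rangle$.

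## 3 A substitute for the desingularizing function

A desingularizing function bounds each step by the decrease of a monotone quantity. Following Manselli and Pucci [19] and [14, 15], we use for this quantity the support function of the future of the trajectory. Those works control the angles between secants by a metric condition such as self-contractedness. The next lemma obtains such a control from a condition with an arbitrarily large constant.

### 3.1 The cone of secants

**Lemma 3.1** *Let $\Lambda\ge1$, and let $p_1,\dots,p_N\in\mathbb R^n$ be different from $p\in\mathbb R^n$. Suppose that*

$$\|p_l-p\|\le\Lambda\,d\big(p,\operatorname{co}\{p_l,\dots,p_N\}\big)\qquad(1\le l\le N).$$

*Set $\delta=(1+\Lambda)^{-(n+1)}$. Then there is a unit vector $u$ such that $\langle u,p_l-p\rangle\ge\delta\|p_l-p\|$ for all $l$.*

**Proof.** Put $\xi_l=(p_l-p)/\|p_l-p\|$, and let $\zeta$ be the point of least norm of $\operatorname{co}\{\xi_1,\dots,\xi_N\}$. By Carathéodory's theorem,

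$$\zeta=\sum_{i=0}^ra_i\xi_{l_i},\qquad r\le n,\quad l_0<\dots<l_r,\quad a_i>0,\quad \sum_i a_i=1.$$

Set $\zeta_i=\sum_{j\ge i}a_j\xi_{l_j}$ and $b_i=\sum_{j\ge i}a_j/\|p_{l_j}-p\|$. The point $p+\zeta_i/b_i$ is a convex combination of $p_{l_i},\dots,p_{l_r}$. Hence

$$\Lambda\|\zeta_i\|\ge b_i\|p_{l_i}-p\|\ge a_i .$$

It follows that $\|\zeta_{i+1}\|\le\|\zeta_i\|+a_i\le(1+\Lambda)\|\zeta_i\|$, and so

$$1=\sum_ia_i\le\Lambda\|\zeta\|\sum_{i=0}^n(1+\Lambda)^i\le(1+\Lambda)^{n+1}\|\zeta\| .$$

Since $\langle\zeta,\xi_l\rangle\ge\|\zeta\|^2$ for all $l$, the vector $u=\zeta/\|\zeta\|$ has the required property. ⊠

### 3.2 A length estimate

**Theorem 3.2** *For every $n$ and $\Lambda\ge1$ there is a constant $C_0(n,\Lambda)$ with the following property. Let $p_0,\dots,p_N\in\mathbb R^n$, $\rho_0,\dots,\rho_{N-1}\ge0$ and $K_l=\operatorname{co}\{p_l,\dots,p_N\}$. If*

$$\|p_l-p_j\|\le\Lambda\Big(d(p_j,K_l)+\sum_{i=j}^{l-1}\rho_i\Big)\qquad(0\le j<l\le N), \tag{6}$$

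*then*

$$\sum_{j<N}\|p_{j+1}-p_j\|\le C_0\Big(\|p_N-p_0\|+\sum_{i<N}\rho_i\Big).$$

**Proof.** Suppose first that all the $\rho_i$ vanish. Let $\delta$ be as in Lemma 3.1, and let $\mathcal N$ be a $\delta/2$-net of the unit sphere with at most $(1+4/\delta)^n$ points. For $u\in\mathcal N$, put

$$m_u(j)=\min_{l\ge j}\langle u,p_l\rangle .$$

This is nondecreasing in $j$. By (6), $\|p_l-p_0\|\le\Lambda\|p_N-p_0\|$ for all $l$, so $m_u(N)-m_u(0)\le2\Lambda\|p_N-p_0\|$.

Fix $j$ with $p_{j+1}\ne p_j$. For all $l>j$,

$$\|p_l-p_j\|\ge d(p_j,K_{j+1})\ge\|p_{j+1}-p_j\|/\Lambda>0 .$$

Lemma 3.1, with $p=p_j$, yields $u\in\mathcal N$ such that $\langle u,p_l-p_j\rangle\ge\frac\delta2\|p_l-p_j\|$ for all $l>j$. Therefore

$$\|p_{j+1}-p_j\|\le\frac{2\Lambda}\delta\sum_{u\in\mathcal N}\big(m_u(j+1)-m_u(j)\big).$$

Summing over $j$ bounds the length by $4\Lambda^2\delta^{-1}(1+4/\delta)^n\|p_N-p_0\|$.

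In the general case, put $\sigma_j=\sum_{i<j}\rho_i$ and $\hat p_j=(p_j,\sigma_j)\in\mathbb R^{n+1}$. The set $\hat K_l=\operatorname{co}\{\hat p_l,\dots,\hat p_N\}$ is contained in $K_l\times[\sigma_l,\infty)$. Hence, for $j<l$,

$$d(\hat p_j,\hat K_l)\ge\max\{d(p_j,K_l),\ \sigma_l-\sigma_j\}.$$

By (6), $\|\hat p_l-\hat p_j\|\le(2\Lambda+1)\,d(\hat p_j,\hat K_l)$. The first case, applied to $(\hat p_j)$, completes the proof. ⊠

## 4 Convergence analysis of an abstract accelerated method for convex functions

Consider a sequence $(p_j)_{j\ge0}$ in $\mathcal H$, numbers $\omega_j>0$, $q_j\ge0$ and $\varepsilon_j\ge0$, and a constant $\lambda\ge1$, subject to the following hypotheses.

$(H_1)$ For all $i\ge l$, one has $\omega_lf(p_i)\le q_l^2$.

$(H_2)$ For all $j<l$ and all $z\in\operatorname{dom}f$,

$$\|p_l-z\|+\Big(\sum_{i=j}^lq_i^2\Big)^{1/2}\le\lambda\Big(\|p_j-z\|+q_j+\sqrt{\omega_lf(z)}+\sum_{i=j}^{l-1}\varepsilon_i\Big).$$

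$(H_3)$ $\sum_j\varepsilon_j<\infty$.

In contrast with [2, 21, 18, 8], there is no sufficient decrease or relative error condition on a single step. For $z\in S$, hypothesis $(H_2)$ is the usual outcome of a Lyapunov analysis and gives $(q_j)\in\ell^2$. We will also let $z$ range over the convex hull of the future iterates, and obtain $(q_j)\in\ell^1$.

**Example 4.1** ***Accelerated forward-backward algorithm***

Consider (1) under condition (4), and put

$$v_k=x_k-x_{k-1},\qquad W_k=f(x_k)+\frac1{2s}\|v_k\|^2,\qquad A_k=t_1+\dots+t_k .$$

For $s=1$, $W_k$ is the regularization $H(x_k,x_{k-1})$ of [8]. It is finite for $k\ge2$. From (4) we get

$$t_k\le t_{k+1}\le t_k+1,\qquad t_k^2\le A_k,\qquad A_{k+1}\le3A_k,\qquad 0\le\gamma_k\le1-1/t_k. \tag{7}$$

Assume that $\sum_i\sqrt{A_i}\|e_i\|<\infty$. Replacing $f$ by $sf$, we may take $s=1$.

Fix $k_0\ge2$, and let $k_{j+1}$ be the first index with $A_{k_{j+1}}\ge2A_{k_j}$. Set

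$$p_j=x_{k_j},\qquad\omega_j=A_{k_j},\qquad\varepsilon_j=\sqrt{2\omega_j}\sum_{i\ge k_j}\|e_i\|,\qquad q_j=\sqrt{\omega_jW_{k_j}}+\varepsilon_j .$$

By (7), $2\omega_j\le\omega_{j+1}\le6\omega_j$.

**Proposition 4.2** *These sequences satisfy $(H_1)$–$(H_3)$, with $\lambda$ depending only on $\theta$. Moreover,*

$$\sum_j\varepsilon_j\le5\sum_{i\ge k_0}\sqrt{A_i}\,\|e_i\|,\qquad\qquad\sum_{k_j\le i<k_{j+1}}\Big(\|v_i\|+t_i\sqrt{W_i/A_i}\Big)\le4q_j. \tag{8}$$

**Proof.** The first inequality in (8), and with it $(H_3)$, follows from

$$\sum_{j:\,k_j\le i}\sqrt{2\omega_j}\le\frac{\sqrt{2A_i}}{1-2^{-1/2}}\le5\sqrt{A_i}.$$

*Step 1: the energy.* Lemma 2.1 with $z=x_k$ gives, for $k\ge2$,

$$W_{k+1}\le f(x_k)+\frac{\gamma_k^2}2\|v_k\|^2+\|e_k\|\|v_{k+1}\|\le W_k-\frac{\|v_k\|^2}{2t_k}+\|e_k\|\sqrt{2W_{k+1}}. \tag{9}$$

By (5), the sequence $w_k=\sqrt{W_k}+\sqrt2\sum_{i\ge k}\|e_i\|$ is nonincreasing. Since $q_j=\sqrt{\omega_j}\,w_{k_j}$, we get $\omega_jW_i\le q_j^2$ for all $i\ge k_j$. This proves $(H_1)$.

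Over the block $k_j\le i<k_{j+1}$ we have $\sum t_i\le2\omega_j$, so $\sum t_i\sqrt{W_i/A_i}\le2q_j$. Summing (9) over the same block gives

$$\sum\frac{\|v_i\|^2}{2t_i}\le W_{k_j}+\frac{q_j\varepsilon_j}{\omega_j}\le\frac{q_j^2}{\omega_j}.$$

The Cauchy-Schwarz inequality then yields $\sum\|v_i\|\le2q_j$, and (8) is proved.

*Step 2: the Lyapunov estimate.* This is the computation of [9, 13, 3], carried out with an arbitrary $z\in\operatorname{dom}f$. Put $u_k=x_k+(t_k-1)v_k$ and $\beta=(1-\theta)/2$. Apply Lemma 2.1 at the point $(1-1/t_{k+1})x_k+z/t_{k+1}$ and multiply by $t_{k+1}^2$. Using convexity, (4) and $f\ge0$, we obtain

$$\begin{aligned}t_{k+1}^2f(x_{k+1})+\tfrac12\|u_{k+1}-z\|^2\le{}&(t_k^2-2\beta t_{k+1})f(x_k)+\tfrac12\|u_k-z\|^2\\&+t_{k+1}f(z)+t_{k+1}\|e_k\|\|u_{k+1}-z\|.\end{aligned}$$

Next, multiply the first inequality of (9) by $t_{k+1}^2$. Since $t_{k+1}^2\gamma_k^2=(t_k-1)^2\le t_k^2-t_k$,

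$$t_{k+1}^2W_{k+1}\le t_k^2W_k+t_{k+1}f(x_k)-\frac{t_k}2\|v_k\|^2+t_{k+1}^2\|e_k\|\|v_{k+1}\| .$$

Let $\mathcal E_k=t_k^2f(x_k)+\beta t_k^2W_k+\frac12\|u_k-z\|^2$, and note that $\|u_k-z\|+\beta t_k\|v_k\|\le2\sqrt{\mathcal E_k}$. Adding $\beta$ times the second inequality to the first gives

$$\mathcal E_{k+1}+\beta t_kW_k\le\mathcal E_k+t_{k+1}f(z)+2t_{k+1}\|e_k\|\sqrt{\mathcal E_{k+1}} .$$

For $2\le a\le b$, let $M=\max_{a\le r\le b}\big(\mathcal E_r+\beta\sum_{a\le k<r}t_kW_k\big)$. Summation gives

$$M\le\mathcal E_a+A_bf(z)+2\sqrt M\sum_{a\le k<b}t_{k+1}\|e_k\| .$$

Now apply (5), together with $\|u_k-x_k\|\le t_k\sqrt{2W_k}$ and $\beta t_b^2W_b\le\mathcal E_b$. For a constant $C_\theta$ depending only on $\theta$, we find

$$\|x_b-z\|+\Big(\sum_{k=a}^bt_kW_k\Big)^{1/2}\le C_\theta\Big(\|x_a-z\|+t_a\sqrt{W_a}+\sqrt{A_bf(z)}+\sum_{k=a}^{b-1}t_{k+1}\|e_k\|\Big). \tag{10}$$

*Step 3: passage to the subsequence.* For $k_i<k\le k_{i+1}$, we have

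$$q_{i+1}\le\sqrt{\omega_{i+1}}\,w_k\le\sqrt{\omega_{i+1}W_k}+3\varepsilon_i .$$

The $t_k$ in this range add up to at least $\omega_{i+1}/2$. Choosing $k$ with the smallest $W_k$ gives

$$q_{i+1}\le\Big(2\sum_{k_i<k\le k_{i+1}}t_kW_k\Big)^{1/2}+3\varepsilon_i .$$

By (7), we also have $t_{k_j}\sqrt{W_{k_j}}\le q_j$ and $\sum_{k_i\le k<k_{i+1}}t_{k+1}\|e_k\|\le\sqrt3\,\varepsilon_i$. Hence (10), with $a=k_j$ and $b=k_l$, implies $(H_2)$. ⊠

**Example 4.3** ***The Su-Boyd-Candès equation***

Let $f$ be of class $\mathcal C^1$, and let $\alpha>3$ and $\tau_0>0$. Let $x:[\tau_0,\infty)\to\mathcal H$ be a $\mathcal C^2$ solution of the equation of [25],

$$\ddot x+\frac\alpha\tau\dot x+\nabla f(x)=0. \tag{11}$$

Put $W=f(x)+\frac12\|\dot x\|^2$ and $\tau_j=2^j\tau_0$.

**Proposition 4.4** *The sequences $p_j=x(\tau_j)$, $\omega_j=\tau_j^2$, $q_j=\tau_j\sqrt{W(\tau_j)}$ and $\varepsilon_j=0$ satisfy $(H_1)$–$(H_3)$, with $\lambda$ depending only on $\alpha$. Moreover, $\int_{\tau_0}^\infty\sqrt W\,d\tau\le\sum_jq_j$.*

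**Proof.** Since $\dot W=-\alpha\|\dot x\|^2/\tau\le0$, hypothesis $(H_1)$ and the last assertion hold. Let $c=1/(\alpha-1)<1/2$ and $U=x+c\tau\dot x$. Then $\dot U=-c\tau\nabla f(x)$, and by convexity

$$\frac d{d\tau}\Big(c^2\tau^2f(x)+\tfrac12\|U-z\|^2\Big)\le-c(1-2c)\tau f(x)+c\tau f(z).$$

We also have $\frac d{d\tau}(\tau^2W)=2\tau f(x)-(\alpha-1)\tau\|\dot x\|^2$. With $\beta=c(1-2c)/4$, the function $\mathcal E=c^2\tau^2f(x)+\beta\tau^2W+\frac12\|U-z\|^2$ therefore satisfies

$$\dot{\mathcal E}+2\beta\tau W\le c\tau f(z).$$

Integrating from $\tau_j$ to $\tau_l$ and using $q_{i+1}^2\le\frac83\int_{\tau_i}^{\tau_{i+1}}\tau W\,d\tau$ gives $(H_2)$. ⊠

### 4.1 Convergence results

**Theorem 4.5** *Assume $(H_1)$–$(H_3)$, and put $B=d(p_0,S)+q_0+\sum_j\varepsilon_j$.*

1. *If $\mathcal H=\mathbb R^n$, then $\sum_jq_j\le C(n,\lambda)\,B$.*
2. *In any Hilbert space, $\sum_jq_j\le C(\lambda)\big(B+\sum_jd(p_j,S)\big)$.*

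**Proof.** Taking $j=0$ and $z=P_Sp_0$ in $(H_2)$ gives

$$\sup_l\|p_l-p_0\|\le(\lambda+1)B,\qquad\Big(\sum_iq_i^2\Big)^{1/2}\le\lambda B. \tag{12}$$

We select indices at which $q$ is small compared with its neighbours. Let $m\ge1$ be an integer, to be chosen later. Put $j(0)=0$. For $a\ge1$, let $j(a)$ minimize $q_i$ over $am\le i<(a+1)m$. Set

$$\bar p_a=p_{j(a)},\qquad Q_a=\Big(\sum_{i=j(a)}^{j(a+1)}q_i^2\Big)^{1/2},\qquad\rho_a=q_{j(a)}+q_{j(a+1)}+\sum_{i=j(a)}^{j(a+1)-1}\varepsilon_i .$$

By the Cauchy-Schwarz inequality, $\sum_iq_i\le\sqrt{2m}\sum_aQ_a$. It therefore suffices to bound the last sum.

For $a\ge1$, the choice of $j(a)$ gives $q_{j(a)}\le(Q_{a-1}+Q_a)/\sqrt m$. By (12), $Q_N\le\lambda B$. Hence, for every $N$,

$$\sum_{a<N}\rho_a\le(1+2\lambda)B+\frac4{\sqrt m}\sum_{a<N}Q_a. \tag{13}$$

*Proof of 1.* Let $a<b\le N$ and $z\in\operatorname{co}\{\bar p_b,\dots,\bar p_N\}$. By $(H_1)$ and the convexity of $f$, we have $\omega_{j(b)}f(z)\le q_{j(b)}^2$. Thus $(H_2)$ gives

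$$\|\bar p_b-z\|+Q_a\le\lambda\Big(\|\bar p_a-z\|+\sum_{i=a}^{b-1}\rho_i\Big). \tag{14}$$

By the triangle inequality, $(\bar p_a)$ satisfies (6) with $\Lambda=\lambda+1$. This constant does not depend on $m$. Theorem 3.2 and (12) yield

$$\sum_{a<N}\|\bar p_{a+1}-\bar p_a\|\le C_0\Big((\lambda+1)B+\sum_{a<N}\rho_a\Big).$$

On the other hand, (14) with $b=a+1$ and $z=\bar p_{a+1}$ reads $Q_a\le\lambda(\|\bar p_{a+1}-\bar p_a\|+\rho_a)$. So there is $C_1=C_1(n,\lambda)$ such that

$$\sum_{a<N}Q_a\le C_1\Big(B+\sum_{a<N}\rho_a\Big).$$

Choose $m\ge64C_1^2$ and insert (13). We obtain $\sum_{a<N}Q_a\le4C_1(1+\lambda)B$ for all $N$.

*Proof of 2.* Hypothesis $(H_2)$ with $z=P_S\bar p_a$ gives $Q_a\le\lambda(d(\bar p_a,S)+\rho_a)$. Choose $m\ge64\lambda^2$, sum over $a<N$ and insert (13). ⊠

We can now state the main result.

**Theorem 4.6** *Let $f=g+J$ be as in (1), with $\mathcal H=\mathbb R^n$ and $S\neq\emptyset$. Let $(x_k)$ be generated by (1) with $0<s\le1/L$. Assume (4) and $\sum_i\sqrt{A_i}\|e_i\|<\infty$. Then $(x_k)$ converges to a point of $S$, and*

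$$\sum_{i\ge2}\Big(\|x_i-x_{i-1}\|+t_i\sqrt{sW_i/A_i}\Big)\le C\Big(d(x_1,S)+\sum_{i\ge1}\sqrt{A_i}\,\|e_i\|\Big). \tag{15}$$

*Furthermore, for every $k\ge2$,*

$$\sum_{i\ge k}\|x_i-x_{i-1}\|\le C\Big(\mu_f(W_k)+\sqrt{sA_kW_k}+\sum_{i\ge k}\sqrt{A_i}\,\|e_i\|\Big). \tag{16}$$

*The constant $C$ depends only on $n$ and $\theta$.*

**Proof.** Both estimates are unchanged when $(f,s)$ is replaced by $(sf,1)$, so we take $s=1$. Proposition 4.2 with $k_0=k$ and Theorem 4.5 give

$$\sum_{i\ge k}\Big(\|v_i\|+t_i\sqrt{W_i/A_i}\Big)\le C\Big(d(x_k,S)+\sqrt{A_kW_k}+\sum_{i\ge k}\sqrt{A_i}\,\|e_i\|\Big). \tag{17}$$

This implies (16), because $f(x_k)\le W_k$.

Let $z=P_Sx_1$. Since $y_1=x_1$, Lemma 2.1 gives

$$f(x_2)+\tfrac12\big(\|x_2-z\|-\|e_1\|\big)^2\le\tfrac12\big(d(x_1,S)^2+\|e_1\|^2\big).$$

Hence $d(x_2,S)+\sqrt{W_2}$ is at most an absolute constant times $d(x_1,S)+\|e_1\|$. As $A_2\le3$, inequality (17) with $k=2$ proves (15).

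In particular, $(x_k)$ converges. Its limit lies in $S$, since $f$ is lower semicontinuous and $f(p_j)\le q_j^2/\omega_j\to0$. ⊠

Proposition 4.4 and Theorem 4.5 give the continuous-time counterpart at once. By [23], it fails for $\alpha=3$.

**Theorem 4.7** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $\mathcal C^1$, with $S\ne\emptyset$, and let $\alpha>3$. Every solution of (11) satisfies*

$$\int_{\tau_0}^\infty\Big(\|\dot x\|+\sqrt{f(x)-\min f}\Big)\,d\tau\le C(n,\alpha)\Big(d(x(\tau_0),S)+\tau_0\sqrt{W(\tau_0)}\Big).$$

**Remark 4.8** For fixed $\theta$, the proof gives $C=e^{O(n^2)}$ in (15). Some dependence on $n$ is necessary. Take $s=1$, $e_k=0$, $J=0$, $g(\xi)=\frac12\sum_i\kappa_i\xi_i^2$ with $0<\kappa_i\le1$, and $x_1=(1,\dots,1)$. The coordinates evolve independently, and each tends to $0$.

Put $N_0=1$. Choose $\kappa_i$ so small that the $i$-th coordinate is at least $3/4$ at step $N_{i-1}$. Then choose $N_i>N_{i-1}$ at which it is at most $1/4$. The length is at least $n/2=\frac{\sqrt n}2\,d(x_1,S)$. The same construction in $\ell^2$, started from $(1/i)_{i\ge1}$, gives infinite length.

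In infinite dimension, finite length can be recovered from the conditioner. The condition below is the growth condition of [11]. It holds under every Hölderian error bound, and it involves no concavity.

**Theorem 4.9** *Keep the assumptions of Theorem 4.6, but let $\mathcal H$ be any Hilbert space. If $\int_0^{r_0}\mu_f(r)\,\frac{dr}r<\infty$ for some $r_0>0$, then $(x_k)$ has finite length and converges strongly to a point of $S$.*

**Proof.** Again take $s=1$. By $(H_1)$ and (12), $f(p_j)\le q_j^2/\omega_j\le K2^{-j}$ for some $K>0$. Since $\mu_f$ is nondecreasing,

$$d(p_j,S)\le\mu_f(K2^{-j})\le\frac1{\log2}\int_{K2^{-j}}^{K2^{1-j}}\mu_f(r)\,\frac{dr}r .$$

Thus $\sum_jd(p_j,S)<\infty$. The second part of Theorem 4.5 and (8) give finite length. The limit lies in $S$ as before. ⊠

### 4.2 Complexity of the accelerated method

The known estimate $\sum k(f(x_k)-\min f)<\infty$ of [13, 5] says that the numbers $2^j\sqrt{f(x_{2^j})-\min f}$ are essentially square-summable. In finite dimension, square-summability improves to summability. For the gradient flow, a gain of this kind was derived from finite length by Siegel and Wojtowytsch [24].

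**Corollary 4.10** *Let $\mathcal H=\mathbb R^n$ and $S\neq\emptyset$. Consider (1) with the rule (2), where $\alpha>3$ and $\sum k\|e_k\|<\infty$. Then (3) holds. In particular,*

$$\liminf_{k\to\infty}\ (k\log k)^2\big(f(x_k)-\min f\big)=0 .$$

*In the absence of errors, we have for all $N\ge2$*

$$\min_{2\le k\le N}k^2\big(f(x_k)-\min f\big)\le\frac{C(n,\alpha)\,d(x_1,S)^2}{s\log^2N}.$$

**Proof.** Here $k/(\alpha-1)\le t_k\le k$ and $A_k\le kt_k$. So $\sqrt{A_k}\le k$ and $t_k^2/A_k\ge1/(\alpha-1)$, and (15) gives (3). The two consequences follow by comparing $\sum\sqrt{f(x_k)}$ with $\sum1/(k\log k)$ and with $\sum_{k=2}^N1/k$. ⊠

### 4.3 Infinite length at and below the threshold

**Theorem 4.11** *Let $(t_k)$ be nondecreasing, with $t_1=1$ and $t_{k+1}-t_k\to c\in[\frac12,\infty)$, and let $0<s\le1/L$. There is a coercive convex function $g:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative for which the sequence (1), with $J=0$, $e_k=0$ and $x_0=x_1=0$, has infinite length.*

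The original rule has $c=1/2$, and the rule (2) has $c=1/(\alpha-1)$. The construction nests ever smaller and flatter copies of $|x|$. The slow oscillations produced by $|x|$ in continuous time were studied in [1].

Write $\varphi=sg'$, so that $x_{k+1}=y_k-\varphi(y_k)$. With $u_k=x_k+(t_k-1)(x_k-x_{k-1})$, the iteration becomes

$$y_k=x_k+\frac{u_k-x_k}{t_{k+1}},\qquad u_{k+1}=u_k-t_{k+1}\varphi(y_k),\qquad x_{k+1}=x_k+\frac{u_{k+1}-x_k}{t_{k+1}}. \tag{18}$$

Note that $t_k\sim ck$ and $\gamma_k\to1$. Let $\operatorname{len}(\varphi)$ be the length of the resulting sequence.

Let $\mathcal G$ be the set of bounded, nondecreasing, piecewise affine functions $\varphi$ that have finitely many pieces, a Lipschitz constant strictly less than $sL$, and a zero set of the form $[a,b]$ with $a<b$.

**Lemma 4.12** *If $\varphi\in\mathcal G$ and $(x_k)$ converges to $\bar x$, then $y_k\in[a,b]$ and $u_k=\bar x$ for all large $k$.*

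**Proof.** We have $y_k\to\bar x$ and $\varphi(y_k)=y_k-x_{k+1}\to0$, so $\bar x\in[a,b]$. The first assertion is clear if $a<\bar x<b$. By symmetry and translation, it remains to treat $\bar x=b=0$. For large $k$, we then have $\varphi(y_k)=\kappa\max(y_k,0)$ with $0<\kappa<1$.

Suppose that $y_k>0$ for all large $k$. Then $x_{k+1}=(1-\kappa)y_k>0$. The positive ratios $r_k=x_k/x_{k-1}$ satisfy $r_{k+1}=(1-\kappa)(1+\gamma_k-\gamma_k/r_k)$. Hence

$$r_{k+1}-r_k\le(1-\kappa)(1+\gamma_k)-2\sqrt{(1-\kappa)\gamma_k}\ \longrightarrow\ 2(1-\kappa)-2\sqrt{1-\kappa}<0,$$

which is impossible.

So if $y_k>0$ infinitely often, there are arbitrarily large $k$ with $y_{k-1}>0\ge y_k$. For such a $k$, we have $x_k>0\ge x_{k+1}$. By induction, $x_{i+1}=y_i<x_i\le0$ for all $i>k$. This contradicts $x_i\to0$, and the first assertion follows.

By (18), $u_k$ is eventually constant. Since $\sum1/t_k=\infty$, the sequence $(x_k)$ converges to this constant, which is therefore $\bar x$. ⊠

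**Lemma 4.13** *Let $\varphi\in\mathcal G$ with $\operatorname{len}(\varphi)<\infty$. For all $M,\eta>0$, there is $\psi\in\mathcal G$ with $\|\psi-\varphi\|_\infty<\eta$ and $\operatorname{len}(\psi)>M$.*

**Proof.** *Step 1: the perturbation.* By Lemma 4.12, there is $b'>b$ such that $\varphi$ is affine on $[b,b']$ and no $y_k$ lies in $(b,b']$. Redefine $\varphi$ to be zero on $[b,b+\delta]$ and affine on $[b+\delta,b']$, and do the same at $a$. The sequence is unchanged. For small $\delta$, the new function belongs to $\mathcal G$ and is uniformly close to the old one.

We may thus assume that $\bar x$ is interior to the zero set. After a translation, $\bar x=r>0$ and $\varphi=0$ on $[-2r,2r]$. Fix $K$ with $u_K=r$ and $|x_K-r|<r/2$.

Let $\chi_h$ be the odd function equal to $0$ on $[0,h]$, equal to $1$ on $[2h,\infty)$, and affine in between. For small $h>0$, the function $\psi_h=\varphi+h^2\chi_h$ belongs to $\mathcal G$.

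Let $(x_k^h,y_k^h,u_k^h)$ be generated by (18), using $\psi_h$ for $k<K$ and $h^2\chi_h$ for $k\ge K$. This is the sequence of $\psi_h$ for as long as the points $y_k^h$, $k\ge K$, stay in $[-2r,2r]$. As $h\to0$, we have $x_K^h\to x_K$ and $u_K^h\to r$. For $k\ge K$, induction in (18) gives

$$|u_k^h-u_K^h|\le h^2A_k,\qquad|x_k^h-u_K^h|\le|x_K^h-u_K^h|\prod_{K<i\le k}\Big(1-\frac1{t_i}\Big)+h^2A_k. \tag{19}$$

Here $A_k=O(k^2)$, and the product tends to $0$ as $k\to\infty$.

*Step 2: the scaling limit.* Let $X^h$ and $U^h$ be the piecewise affine functions with values $x_k^h$ and $u_k^h$ at $\tau=kh$. Their slopes are

$$\frac{u^h_{k+1}-x^h_k}{ht_{k+1}}\qquad\text{and}\qquad-ht_{k+1}\chi_h(y_k^h).$$

On compact subsets of $(0,\infty)$, we have $ht_{k+1}\to c\tau$ uniformly. By (19), on such sets $X^h$ and $U^h$ are bounded and equi-Lipschitz, and $y_k^h-x_k^h=O(h)$.

Along a sequence $h\to0$, they therefore converge locally uniformly to locally Lipschitz functions $X$ and $U$. These satisfy, almost everywhere,

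$$\dot X=\frac{U-X}{c\tau},\qquad\dot U=-c\tau\xi,\qquad|\xi|\le1,\qquad\xi=\operatorname{sign}X\ \text{ where }X\ne0 .$$

By (19), $|X-r|+|U-r|=O(\tau^2)$, so $\dot X=O(\tau)$ as $\tau\to0$. With $\alpha=1+1/c$, we have $\ddot X+\frac\alpha\tau\dot X+\xi=0$ almost everywhere.

*Step 3: the limit has infinite length.* We have $\xi X=|X|$. We also have $\frac d{d\tau}|X|=\xi\dot X$ almost everywhere, since both sides vanish almost everywhere on $\{X=0\}$. Thus $W=|X|+\frac12\dot X^2$ satisfies $\dot W=-\alpha\dot X^2/\tau$, and so $|X|\le W\le r$.

Because $c\ge1/2$,

$$\frac d{d\tau}\Big(c^2\tau^2|X|+\tfrac12U^2\Big)=c(2c-1)\tau|X|\ge0 .$$

Since $U=X+c\tau\dot X$, it follows that

$$\frac{r^2}2\le c^2\tau^2|X|+X^2+c^2\tau^2\dot X^2\le(2c^2\tau^2+r)\,W .$$

Hence $W>0$ and $\int_1^\infty\sqrt W\,d\tau=\infty$. The function $\Phi=X\dot X/\sqrt W$ is bounded by $\sqrt2\,r$, and for almost every $\tau\ge1$,

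$$\dot\Phi=-\sqrt W+\frac{3\dot X^2}{2\sqrt W}-\frac{\alpha X\dot X}{\tau\sqrt W}\Big(1-\frac{\dot X^2}{2W}\Big)\le-\sqrt W+(3+\alpha\sqrt r)\,|\dot X| .$$

Integrating gives $\int_1^\infty|\dot X|\,d\tau=\infty$.

*Step 4: return to the algorithm.* Choose $T$ with $\int_1^T|\dot X|\,d\tau>M$. For small $h$ in the chosen sequence, we claim that $|y_k^h|\le2r$ whenever $K\le k\le T/h+1$. When $kh$ is below a small fixed number, this follows from (19), because $y_k^h$ lies between $x_k^h$ and $u_k^h$. For the other $k$, it follows from uniform convergence and $|X|\le r$.

Up to that step, $(x_k^h)$ is therefore the sequence of $\psi_h$. Length is lower semicontinuous under uniform convergence, so $\operatorname{len}(\psi_h)>M$ for small $h$ in the sequence. ⊠

**Proof of Theorem 4.11.** If some $\varphi\in\mathcal G$ has infinite length, a primitive of $\varphi/s$ is the required function. Suppose then that none has.

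Let $\varphi\in\mathcal G$ with $\operatorname{len}(\varphi)>M$. The same inequality holds for every function uniformly close enough to $\varphi$, because it is witnessed by finitely many iterates.

Start from $\varphi_0\in\mathcal G$ equal to $\pm1$ near $\pm\infty$, and let $\mathcal B_0$ be the closed ball of radius $1/2$ around it for the uniform norm. Lemma 4.13 gives nested closed balls $\mathcal B_j$, with centres $\varphi_j\in\mathcal G$ and radii tending to $0$, such that $\operatorname{len}>j$ on $\mathcal B_j$ for $j\ge1$.

The uniform limit $\varphi$ of the $\varphi_j$ has infinite length. It is nondecreasing and $sL$-Lipschitz. Moreover, $\varphi\ge1/2$ near $+\infty$ and $\varphi\le-1/2$ near $-\infty$. A primitive of $\varphi/s$ has all the required properties. ⊠

Adding a quadratic in the remaining variables carries this example to any dimension. Together with Theorem 4.6, this gives the threshold.

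**Corollary 4.14** *Let $n\ge1$, $\alpha>1$ and $0<s\le1/L$. The exact method (1)–(2) has finite length for every starting point and every convex function on $\mathbb R^n$ with $L$-Lipschitz gradient and a minimizer if and only if $\alpha>3$.*

### 4.4 Conclusion

In finite dimension, convexity and the existence of a solution give finite length for the accelerated method when $\alpha>3$. The bound involves neither the conditioning of $f$ nor the step size. For Nesterov's original rule the iterates still converge [17, 12], but their length can be infinite.

Two questions remain open here. The first is the true growth in $n$ of the constant in (15), which lies between $\sqrt n/2$ and $e^{O(n^2)}$. The second is to determine which conditions on $\mu_f$ restore finite length for the original rule. Our construction does not address semi-algebraic objectives.
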